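\documentclass[12pt,a4paper,oneside]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\one}{\bm{1}}
\newcommand{\Rpos}{\mathbf{R}^n_{>0}}

\title{ChoiceRank without Concavity: Well-Posedness \\
and Convergence from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ChoiceRank estimates the transition probabilities of a network from the traffic at its nodes.
Its main guarantee, due to Maystre and Grossglauser, is that under a Gamma prior the posterior has exactly one maximizer on every graph, and that the algorithm converges to it from every starting point.
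We give a short, self-contained proof, which also covers weighted graphs.
Two applications of the triangle inequality show that each iteration shrinks the largest relative error by a fixed factor.
This single estimate replaces both the concavity argument for uniqueness and the minorization-maximization argument for convergence.
It also gives a geometric error bound that holds from the first iteration and is attained on regular graphs.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:introduction}

Suppose that the operator of a website knows how often each page is entered and left, and would like to know which links the visitors follow.
\citet{maystre2017choicerank} approach this question by giving every page a strength, placing a Gamma prior on the strengths, and computing the maximum a-posteriori (MAP) estimate with an iteration called ChoiceRank.
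Their main result is that this works whatever the link structure: the estimate exists, it is unique, and the iteration converges to it.

The usual proof of such a result studies the objective function.
It obtains uniqueness from strict concavity in logarithmic coordinates.
For convergence, it builds a surrogate function, shows that the objective increases at each step, and examines the limit points of the iterates.
We study the update instead.
One step of ChoiceRank consists of
\emph{a)}~forming non-negative linear combinations,
\emph{b)}~taking reciprocals, and
\emph{c)}~adding the rate $\beta > 0$ of the prior.
If errors are measured in relative terms, the first two operations cannot increase them, and the third one decreases them.
We draw three consequences from this observation.

\begin{enumerate}
\item We prove well-posedness and convergence together, under the original hypotheses.
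The only facts used from analysis are that a continuous function attains its maximum on a compact box and that the gradient vanishes at an interior maximum.

\item With no further work, we obtain a geometric error bound whose rate does not depend on the starting point.

\item We give a similar concavity-free proof of the criterion for the maximum-likelihood (ML) estimate to be well-defined.
\end{enumerate}

\paragraph{Organization of the paper.}
Section~\ref{sec:model} sets up the model, and Section~\ref{sec:relwork} compares our argument with earlier ones.
Section~\ref{sec:theory} states the key inequality and the well-posedness theorem, Section~\ref{sec:algorithm} states the convergence theorem, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:proofs} proves all three statements.
Appendix~\ref{app:maxlik} treats the ML estimate and is not needed for the main result.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
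\section{Network Choice Model}
\label{sec:model}

Fix an arbitrary directed graph $G = (V, E)$ with $V = \{1, \ldots, n\}$ and edge weights $w_{ij} > 0$.
Write $N^+_i$ and $N^-_i$ for the sets of out-neighbors and in-neighbors of $i$; either may be empty.
Given strengths $\bl \in \Rpos$, a user who leaves $i$ moves to $j \in N^+_i$ with probability
\begin{align*}
p_{ij}(\bl) = \frac{w_{ij} \lambda_j}{S_i(\bl)},
\qquad \text{where } S_i(\bl) = \sum_{k \in N^+_i} w_{ik} \lambda_k.
\end{align*}
Unit weights give the choice model of \citet{luce1959individual}, and general weights give the variant of \citet{kumar2015inverting}.

Suppose that edge $(i,j)$ is traversed $c_{ij} \ge 0$ times.
The traffic at node $i$ consists of the arrivals $c^-_i = \sum_{j \in N^-_i} c_{ji}$ and the departures $c^+_i = \sum_{j \in N^+_i} c_{ij}$.
The strengths have independent $\text{Gamma}(\alpha, \beta)$ priors, with shape $\alpha > 1$ and rate $\beta > 0$.
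The posterior density is then proportional to
\begin{align}
\label{eq:post}
F(\bl) = \prod_{(i,j) \in E} p_{ij}(\bl)^{c_{ij}} \prod_{i=1}^n g(\lambda_i),
\qquad g(x) \propto x^{\alpha - 1} e^{-\beta x},
\end{align}
where we scale $g$ so that its maximum is $1$.
Taking logarithms and collecting terms gives
\begin{align}
\label{eq:logpost}
\log F(\bl) = \sum_{i=1}^n \big[ (c^-_i + \alpha - 1) \log \lambda_i - \beta \lambda_i \big]
  - \sum_{j : N^+_j \ne \varnothing} c^+_j \log S_j(\bl) + \text{const}.
\end{align}
The inference problem is to maximize $F$ over $\Rpos$.
By~\eqref{eq:logpost}, it depends on the data only through the traffic.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Related Work}
\label{sec:relwork}

The results that we reprove are Theorems~2 and~3 of \citet{maystre2017choicerank}, together with their weighted forms, Theorems~5 and~7 (we use the numbering of the arXiv version).
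The proofs given there combine
\emph{a)}~the decay of the prior at zero and at infinity,
\emph{b)}~the substitution $\lambda_i = e^{\theta_i}$ and the convexity of the log-sum-exp function,
\emph{c)}~a surrogate that is tangent to the log-posterior and lies below it, and
\emph{d)}~the convergence argument for minorization-maximization (MM) algorithms, following \citet{hunter2004mm}.
We keep the first ingredient, so our existence step is essentially theirs.
Lemma~\ref{lem:contract} replaces the other three.
Their paper notes geometric convergence near the maximizer and leaves a fuller analysis open.

\paragraph{MM algorithms and matrix scaling.}
Iterations of this kind go back to \citet{zermelo1929berechnung} and \citet{ford1957solution}, and the version with a Gamma prior to \citet{caron2012efficient}.
\citet{vojnovic2020convergence} prove linear convergence of ML and MAP iterations in Bradley--Terry models, using strong-convexity and smoothness estimates on bounded sets.
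\citet{qu2025sinkhorn} relate ChoiceRank to Sinkhorn's algorithm.
They bound the global linear rate of the latter in terms of algebraic connectivity, and they give a convergent regularized variant inspired by Gamma priors.
\citet{han2026convergence} compute local rates of Zermelo-type iterations from the spectrum of the Jacobian.
These works describe how the graph affects the speed of convergence, a question that we do not pursue.
Our proof needs no curvature or spectral estimates.

\paragraph{Monotone maps.}
Comparing positive vectors through their extreme ratios is a classical idea.
\citet{franklin1989scaling} use it, in the form of Hilbert's metric, to scale matrices without zero entries.
Deducing the uniqueness of an estimate from the convergence of an iteration is not new either; \citet{chatterjee2011random} do so for a model of random graphs.
The work closest to our argument comes from wireless power control.
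\citet{yates1995framework} shows that if a monotone, strictly subhomogeneous map has a fixed point, then that point is unique and attracts every orbit.
His proof traps the orbit between two monotone sequences and gives no rate.
For positive concave maps, \citet{piotrowski2022fixed} obtain geometric convergence by turning the positive value of the map at the origin into a contraction factor for Thompson's metric on compact sets.

In the variables $1/\lambda_i$, the ChoiceRank update belongs to both classes, so these theories could be applied to it.
The source of contraction, a positive constant term, is the same in our proof as in that of \citeauthor{piotrowski2022fixed}.
Our contribution is the observation that, for this update, the plain relative error contracts on the whole orthant by a direct calculation.
This makes trapping sequences, concavity of the map and Thompson's metric unnecessary.

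%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Statistical Properties}
\label{sec:theory}

In this section, we write the optimality condition as a fixed-point equation.
We then state the inequality that controls this equation, and the well-posedness theorem that follows from it.

\subsection{Maximizers Are Fixed Points}

For $\bl \in \Rpos$, define
\begin{align}
\label{eq:update}
z_i(\bl) = \sum_{j \in N^-_i} \frac{w_{ji} c^+_j}{S_j(\bl)},
\qquad
M_i(\bl) = \frac{c^-_i + \alpha - 1}{z_i(\bl) + \beta}.
\end{align}
If $j \in N^-_i$, then $S_j(\bl) \ge w_{ji} \lambda_i > 0$.
Hence $M$ is a well-defined map from $\Rpos$ to itself.
Differentiating~\eqref{eq:logpost}, we find
\begin{align}
\label{eq:gradient}
\frac{\partial \log F}{\partial \lambda_i} = \frac{c^-_i + \alpha - 1}{\lambda_i} - z_i(\bl) - \beta.
\end{align}
The gradient therefore vanishes exactly when $M(\bl) = \bl$.
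As $\Rpos$ is open, every maximizer of $F$ is a fixed point of $M$.

\subsection{The Update Shrinks Relative Errors}

We measure the discrepancy between two vectors as follows.

\begin{definition}[Relative error]
For $\bmu, \bl \in \Rpos$, let $d(\bmu, \bl) = \max_i \lvert \mu_i / \lambda_i - 1 \rvert$.
\end{definition}

This quantity is zero only if $\bmu = \bl$.
It is not symmetric, and this is useful: the contraction factor below depends on the first argument alone.

\begin{lemma}
\label{lem:contract}
For all $\bmu, \bl \in \Rpos$,
\begin{align*}
d\big( M(\bmu), M(\bl) \big) \le \rho(\bmu) \, d(\bmu, \bl),
\qquad \text{where } \rho(\bmu) = \max_i \frac{z_i(\bmu)}{z_i(\bmu) + \beta} < 1.
\end{align*}
\end{lemma}

The proof follows a bound on the relative error through~\eqref{eq:update}, from the strengths to the sums $S_j$ and then to the sums $z_i$.
Adding $\beta$ enlarges $z_i$ but not its absolute error, which produces the factor $\rho$.

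\subsection{Well-Posed Inference}

\begin{theorem}[\citealp{maystre2017choicerank}]
\label{thm:map}
Let $\alpha > 1$ and $\beta > 0$.
For every weighted directed graph and all transition counts, the posterior~\eqref{eq:post} has exactly one maximizer $\bl^\star \in \Rpos$.
\end{theorem}

A maximizer exists because the likelihood is at most $1$ and the prior decays at both ends of each axis.
There cannot be two, because $M$ would fix both while reducing the relative error between them.
Appendix~\ref{app:proofs} gives the details.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Inference Algorithm}
\label{sec:algorithm}

ChoiceRank is the iteration $\bl^{(t+1)} = M(\bl^{(t)})$.
Taking $\bmu = \bl^\star$ in Lemma~\ref{lem:contract} gives the convergence theorem of \citet{maystre2017choicerank} in a quantitative form.

\begin{theorem}
\label{thm:conv}
In the setting of Theorem~\ref{thm:map}, the iterates converge to $\bl^\star$ from every $\bl^{(0)} \in \Rpos$.
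Moreover, for all $t \ge 1$,
\begin{align}
\label{eq:rate}
d(\bl^\star, \bl^{(t)}) \le \rho(\bl^\star)^t \, d(\bl^\star, \bl^{(0)}).
\end{align}
\end{theorem}

The rate depends on the instance, through $\bl^\star$, but not on the starting point.

\paragraph{Remark.}
The bound~\eqref{eq:rate} can hold with equality.
Take unit weights on a graph whose in-degrees and out-degrees all equal $D \ge 1$, and let each edge carry $c/D$ transitions.
For a constant vector $x \one$ we have $z_i(x \one) = c/x$.
Hence $\bl^\star = x^\star \one$ with $x^\star = (\alpha - 1)/\beta$, and
\begin{align*}
\frac{x^\star}{M_i(x \one)} - 1 = \frac{c}{c + \alpha - 1} \left( \frac{x^\star}{x} - 1 \right),
\qquad \rho(\bl^\star) = \frac{c}{c + \alpha - 1}.
\end{align*}
From any constant starting vector, \eqref{eq:rate} is thus an equality for every $t$.
The slowdown under a weak prior agrees with the findings of \citet{vojnovic2020convergence}.

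%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:conclusion}

We have shown that the uniqueness of the MAP estimate and the convergence of ChoiceRank have a common, elementary cause.
The sums and reciprocals in the update never amplify a relative error, and the constant contributed by the prior reduces it.
The graph determines only which terms appear in the sums, which explains why no assumption on its structure is needed.

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs}
\label{app:proofs}

We prove the inequality first, and then both theorems.

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Let $r = d(\bmu, \bl)$, so that $\lvert \mu_k - \lambda_k \rvert \le r \lambda_k$ for all $k$.
Fix a node $i$.
For each $j \in N^-_i$, multiply by $w_{jk}$ and sum over $k \in N^+_j$ to get
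\begin{align*}
\lvert S_j(\bmu) - S_j(\bl) \rvert \le r S_j(\bl),
\qquad \text{that is,} \qquad
\left\lvert \frac{1}{S_j(\bl)} - \frac{1}{S_j(\bmu)} \right\rvert \le \frac{r}{S_j(\bmu)}.
\end{align*}
Now multiply by $w_{ji} c^+_j$ and sum over $j \in N^-_i$ to get $\lvert z_i(\bl) - z_i(\bmu) \rvert \le r z_i(\bmu)$.
Therefore,
\[
\left\lvert \frac{M_i(\bmu)}{M_i(\bl)} - 1 \right\rvert
  = \frac{\lvert z_i(\bl) - z_i(\bmu) \rvert}{z_i(\bmu) + \beta}
  \le \rho(\bmu) \, r. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:map} and~\ref{thm:conv}]
\emph{Existence.}
Every factor in~\eqref{eq:post} lies in $(0, 1]$, so $0 < F(\bl) \le \min_i g(\lambda_i)$.
As $\alpha > 1$ and $\beta > 0$, the function $g$ tends to $0$ at zero and at infinity.
Choose a compact interval $I \subset (0, \infty)$, containing $1$, outside of which $g < F(\one)$.
Then $F < F(\one)$ outside $I^n$, so a maximizer $\bl^\star$ of the continuous function $F$ on $I^n$ is a global maximizer.

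\emph{Convergence.}
By~\eqref{eq:gradient}, $M(\bl^\star) = \bl^\star$.
Lemma~\ref{lem:contract} thus gives
\begin{align}
\label{eq:step}
d\big( \bl^\star, M(\bl) \big) \le \rho(\bl^\star) \, d(\bl^\star, \bl)
\qquad \text{for all } \bl \in \Rpos.
\end{align}
Iterating yields~\eqref{eq:rate}.
In particular, $\lambda^\star_i / \lambda^{(t)}_i \to 1$ for all $i$, and so $\bl^{(t)} \to \bl^\star$.

\emph{Uniqueness.}
Any maximizer $\bl$ satisfies $M(\bl) = \bl$.
As $\rho(\bl^\star) < 1$, inequality~\eqref{eq:step} forces $d(\bl^\star, \bl) = 0$, that is, $\bl = \bl^\star$.
\end{proof}

The same proof covers node-dependent priors with $\alpha_i > 1$ and $\beta_i > 0$.
It suffices to write $\alpha_i$, $\beta_i$ and $g_i$ throughout, and to choose one interval $I$ that works for all the $g_i$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Maximum-Likelihood Estimation}
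\label{app:maxlik}

Without a prior there is no constant $\beta$ to reduce the error, and connectivity has to take its place.
The resulting criterion is Theorem~6 of \citet{maystre2017choicerank}.
For necessity and existence we use the classical arguments \citep{ford1957solution, hunter2004mm}.
For uniqueness, we compare two maximizers at a node where their ratio is extreme, as one does in Perron--Frobenius theory.
This replaces H\"older's inequality and the study of its equality case.

\begin{definition}[Comparison graph]
Given numbers $a_{kj} \ge 0$ indexed by $E$, the \emph{comparison graph} $H$ has vertex set $V$ and an edge $i \to j$ whenever some node $k$ satisfies $i, j \in N^+_k$ and $a_{kj} > 0$.
We call $k$ a \emph{witness} of the edge.
\end{definition}

\begin{theorem}[\citealp{maystre2017choicerank}]
\label{thm:ml}
Let $a_{kj} \ge 0$ satisfy $\sum_{k \in N^-_j} a_{kj} = c^-_j$ for all $j$ and $\sum_{j \in N^+_k} a_{kj} = c^+_k$ for all $k$.
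The likelihood has a maximizer in $\Rpos$ that is unique up to rescaling if and only if $H$ is strongly connected.
\end{theorem}

\begin{proof}
Collecting terms as in~\eqref{eq:logpost} shows that the likelihood is a positive constant times
\begin{align*}
L(\bl) = \prod_{(k,j) :\, a_{kj} > 0} p_{kj}(\bl)^{a_{kj}},
\end{align*}
a function that is invariant under rescaling of $\bl$.

\emph{Necessity.}
If $H$ is not strongly connected, some non-empty set $U \ne V$ has no outgoing edge.
Double the strengths in $U$, and consider a factor of $L$.
If $j \in U$, the numerator of $p_{kj}$ doubles and its denominator at most doubles.
If $j \notin U$, then $N^+_k$ is disjoint from $U$, and $p_{kj}$ does not change.
Any maximizer therefore yields a second one that is not proportional to it.

\emph{Existence.}
Assume from now on that $H$ is strongly connected.
It suffices to consider vectors with $\max_i \lambda_i = 1$ and $L(\bl) \ge L(\one)$.
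Each factor of $L(\bl)$ is then at least $L(\one)$, so for an edge $i \to j$ with witness $k$,
\begin{align*}
\frac{w_{kj} \lambda_j}{w_{ki} \lambda_i} \ge p_{kj}(\bl) \ge L(\one)^{1/a_{kj}}.
\end{align*}
Hence $\lambda_j \ge \varepsilon \lambda_i$ along every edge, for some $\varepsilon \in (0,1]$ that does not depend on $\bl$.
Following paths from a largest coordinate gives $\bl \in [\varepsilon^{n-1}, 1]^n$, and $L$ attains its maximum on this box.

\emph{Uniqueness.}
Let $\bl$ and $\bmu$ be maximizers, scaled so that $\bl \le \bmu$ coordinatewise and $\lambda_j = \mu_j$ for some $j$.
The gradient of $\log L$ vanishes at both, so $z_j(\bl) = c^-_j / \lambda_j = c^-_j / \mu_j = z_j(\bmu)$.
Each term of $z_j(\bl)$ is at least the corresponding term of $z_j(\bmu)$, so the terms are equal.
A witness $k$ of an edge $i \to j$ has $c^+_k \ge a_{kj} > 0$.
It follows that $S_k(\bl) = S_k(\bmu)$, and hence that $\lambda_i = \mu_i$.
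Equality thus spreads backward along the edges of $H$ and reaches every node.
\end{proof}

\end{document}
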